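\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ihat}{\hat{I}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\Eavg}{\mathcal{E}_{\rm avg}}
\newcommand{\Ewst}{\mathcal{E}_{\rm wst}}
\newcommand{\Edel}{\mathcal{E}_{\delta}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Minimax Error Bounds for Bayesian Quadrature\\ with Isotropic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax error of Bayesian quadrature on $[0,1]^d$ for every kernel with a radial, non-increasing spectral density, every bounded weight function, and every noise level. The bounds match up to constant factors in the error and in the query budget $T$, and these factors do not depend on the kernel. Cai, Lam and Scarlett bounded the average-case error by $T^{-1/2}$ times the sum of an $L^2$ estimation error and the noise level $\sigma$. We prove a converse that holds for all adaptive randomized algorithms, and express the resulting rate through the spectral density. Outside the regime where returning zero is already optimal, one linear rule that knows neither the kernel nor $\sigma$ is optimal for all these kernels, both on average and in the noiseless worst case. Its error also has sub-Gaussian tails. For the squared exponential kernel the minimax error is $e^{-\Theta(T^{1/d}\log T)}+\Theta(\sigma T^{-1/2})$, which closes a gap left open in that work. We also locate the constant in this exponent to within a factor $(d+1)^{1/d}$.
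\end{abstract}

\section{Introduction}

Many computations in statistics end with an integral
\begin{equation}
I(f)=\int_D f(x)p(x)\,dx,
\end{equation}
in which the weight $p$ is known, while $f$ must be evaluated point by point, at some cost and possibly with noise. \emph{Bayesian quadrature} (BQ) \cite{Oha91,Mah26} describes $f$ through a kernel, and its error is usually analyzed over a ball in the associated reproducing kernel Hilbert space (RKHS). Randomizing the query points can lower this error, and noise raises it.

The main theorem of Cai, Lam and Scarlett \cite[Thm.~2]{Cai22} covers both effects. Suppose that $p\le p_{\max}$ and that the noise has variance $\sigma^2$. If half of the $T$ queries are spent on an estimate $\fhat$ of $f$, and the rest on Monte Carlo integration of $f-\fhat$, then
\begin{equation}\label{eq:cls}
\EE|I-\Ihat|\le 2\sqrt{p_{\max}}\,T^{-1/2}\,\EE\|f-\fhat\|_{L^2}+2\sigma T^{-1/2}.
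\end{equation}
For the Mat\'ern kernel, a suitably tuned $\fhat$ makes this bound order-optimal. For other kernels, two questions remain: how small can the right-hand side be made, and can a different algorithm do better? For the squared exponential kernel, the gap between the upper and lower bounds is posed as an open problem in \cite{Cai22}.

\subsection{Overview of Contributions}

We answer both questions for all kernels of the form
\begin{equation}\label{eq:kernel}
k(x,x')=\int_{\RR^d}s(|\xi|)\,e^{\ii\xi\cdot(x-x')}\,d\xi,
\end{equation}
where $s:(0,\infty)\to[0,\infty)$ is non-increasing and $0<\int s(|\xi|)\,d\xi<\infty$. We call these kernels \emph{admissible}. They include the Mat\'ern kernels, and the squared exponential (SE) and rational quadratic (RQ) kernels
\[
k_{\rm SE}(x,x')=\exp\Big(-\frac{|x-x'|^2}{2l^2}\Big),\qquad
k_{\rm RQ}(x,x')=\Big(1+\frac{|x-x'|^2}{2\alpha l^2}\Big)^{-\alpha}.
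\]
More generally, a nonzero continuous radial kernel that vanishes at infinity and is positive definite in every dimension is a mixture of SE kernels \cite{Sch38}, and hence admissible. Our rates are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\sup_{r>0}\,s(r)\min\Big\{1,\frac rt\Big\}^{t},\qquad
\Gamma(t)=\Lambda(t)+t^{-d}\int_{|\xi|>t}s(|\xi|)\,d\xi\qquad(t\ge d).
\end{equation}

{\bf Algorithm-Independent Lower Bounds.} On the RKHS ball of radius $B$, every adaptive randomized algorithm has average-case error at least of order
\begin{equation}\label{eq:rate}
\sqrt{\frac{B^2\Lambda(t)+\sigma^2}{T}},\qquad t=\Theta(T^{1/d}),
\end{equation}
and every deterministic algorithm has worst-case error at least of order $B\sqrt{\Gamma(t)}$ (Theorem~\ref{thm:lower}). Both bounds are capped at the error of returning zero. They hold for each bounded $p$, and the constants depend only on $d$ and $p_{\max}$. In particular, they are uniform in the smoothness and the length-scale.

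{\bf Kernel-Free Algorithm.} One explicit non-adaptive rule attains both rates for all admissible kernels at once, and has sub-Gaussian error tails (Theorems~\ref{thm:oracle} and~\ref{thm:upper}). It takes no kernel as input, so there is no kernel to misspecify. Together with the lower bounds, this turns \eqref{eq:cls} into an equivalence (Corollary~\ref{cor:equiv}).

{\bf Resulting Rates.} Table~\ref{tab:compare} lists the consequences. For the SE kernel, we improve both upper bounds in \cite{Cai22} and show that the order $T^{1/d}\log T$ of the new exponent is optimal. Theorem~\ref{thm:se} determines its leading constant up to a factor that is at most $2$ and tends to $1$ as $d$ grows.

\subsection{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
 & {\bf Noiseless Worst} & {\bf Noiseless Average} & {\bf Noisy Average}\\ \hline
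Mat\'ern \cite{Nov88,Pla96,Cai22} & $\Theta(T^{-\nu/d-1/2})$ & $\Theta(T^{-\nu/d-1})$ & $\Theta(T^{-\nu/d-1}+\sigma T^{-1/2})$\\ \hline
SE lower, \cite{Cai22} & -- & -- & $\Omega(\sigma T^{-1/2})$\\ \hline
SE upper, \cite{Cai22} & -- & $O(e^{-\frac d2T^{1/d}}T^{-1/2})$ & $O\big((e^{-C(T/\log T)^{1/d}}+\sigma)T^{-1/2}\big)$\\ \hline\hline
SE & $e^{-\Theta(T^{1/d}\log T)}$ & $e^{-\Theta(T^{1/d}\log T)}$ & $e^{-\Theta(T^{1/d}\log T)}+\Theta(\sigma T^{-1/2})$\\ \hline
RQ & $e^{-\Theta(T^{1/d})}$ & $e^{-\Theta(T^{1/d})}$ & $e^{-\Theta(T^{1/d})}+\Theta(\sigma T^{-1/2})$\\ \hline
Any admissible $k$ & $B\sqrt{\Gamma(t)}$ & $B\sqrt{\Lambda(t)/T}$ & $\sqrt{(B^2\Lambda(t)+\sigma^2)/T}$\\ \hline
\end{tabular}}
\caption{Earlier bounds (top) and the two-sided bounds proved here (bottom). In the last row, $t=\Theta(T^{1/d})$, and constant factors and the cap given by returning zero are omitted.\label{tab:compare}}
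\end{table}

{\bf Finite Smoothness.} The Mat\'ern rates go back to \cite{Bak59,Nov88} without noise and to \cite{Pla96} with noise; see \cite{Bla23,Ban26} for recent developments. Randomized Frolov rules attain the noiseless rates for Lebesgue integration without knowing the Sobolev order \cite{Kri17,Ull17}. The optimal dependence on the confidence level for Sobolev classes was found in \cite{Kun19}. Kunsch \cite{Kun23} attained it with a linear rule by stratifying the residual, and our second batch uses the same idea. The lower bounds in this literature rely on compactly supported bumps, which do not exist in the RKHS of an analytic kernel.

{\bf The SE Kernel.} Noiseless upper bounds of the form $e^{-cT^{1/d}\log T}$ follow from interpolation estimates \cite[Thm.~11.22]{Wen04}, so that order is not new as a noiseless upper bound. Karvonen and Suzuki \cite{Kar22} give nearly matching bounds for deterministic approximation on an interval. Deterministic integration against a Gaussian measure on $\RR^d$ is studied in \cite{Kuo17,Kar21,Gne24}. We know of no earlier lower bound that matches the SE rate on the cube for adaptive randomized algorithms.

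{\bf General Kernels.} Randomized least squares gives error bounds in terms of the best $L^2$ approximation from a given space \cite{Mig18}, and needs only a constant oversampling factor \cite{Chk23}. A noiseless mean-square bound like \eqref{eq:mse} below can be obtained by combining the latter with the method behind \eqref{eq:cls}. Worst-case bounds in terms of eigenvalue tails appear in \cite{Dol23,Neu26}. They are optimal for the hardest kernel with a given spectrum \cite{Kri23}, but need not be optimal for a particular kernel and weight. Our bounds are optimal for each admissible kernel and each bounded weight.

{\bf Proof Techniques.} Lower bounds through a prior are due to Bakhvalov \cite{Bak59}, and truncated Gaussian priors were used by Heinrich \cite{Hei92}. Squares of trigonometric polynomials are classical fooling functions \cite{Tem18}. Sums of squares underlie the Schur product technique of \cite{Vyb20,Kri23}, which we adapt in Appendix~\ref{app:worst}. Our main technical addition is Lemma~\ref{lem:hard}, which transfers these ideas to a space of $O(T)$ dimensions with any prescribed bandwidth. This lets one argument cover rough and analytic kernels. Our first batch is a randomly shifted form of filtered hyperinterpolation \cite{Slo12}, and Theorem~\ref{thm:se} uses Warren's counting method \cite{War68}.

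\section{Problem Setup}\label{sec:setup}

Let $D=[0,1]^d$, let $p$ be a probability density on $D$ with $p\le p_{\max}$, and let $k$ be admissible. The RKHS $\Hk$ consists of the functions on $D$ of the form
\begin{equation}\label{eq:rkhs}
f(x)=\int F(\xi)e^{\ii\xi\cdot x}\,d\xi,\qquad\text{with}\qquad \|f\|_k^2=\min_F\int\frac{|F(\xi)|^2}{s(|\xi|)}\,d\xi<\infty.
\end{equation}
Here $F(-\xi)=\overline{F(\xi)}$, we set $0/0=0$, and the minimum is over all representations of $f$. We write $\Hk(B)$ for the ball of radius $B$. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $D$.

An algorithm chooses $x_1,\dots,x_T\in D$, observes $y_i=f(x_i)+\epsilon_i$ with independent $\epsilon_i\sim N(0,\sigma^2)$, and returns $\Ihat$. It may be adaptive and randomized, and may know $(k,B,\sigma,p)$. The noise level $\sigma\ge0$ may depend on $T$. We use three criteria:
\begin{itemize}
\item {\bf Noiseless Worst-Case Error:} $\Ewst(T)=\inf\sup_{f\in\Hk(B)}|I-\Ihat|$, where $\sigma=0$ and the infimum is over deterministic algorithms.
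\item {\bf Average-Case Error:} $\Eavg(T,\sigma)=\inf\sup_{f\in\Hk(B)}\EE|I-\Ihat|$, where the infimum is over all algorithms.
\item {\bf Error at Confidence $1-\delta$:} $\Edel(T,\sigma)$ is the infimum of all $\varepsilon$ for which some algorithm has $\PP[|I-\Ihat|>\varepsilon]\le\delta$ for every $f\in\Hk(B)$. Throughout, $\delta\in(0,\frac14]$ and $L=\log\frac1\delta$.
\end{itemize}
The criteria in \cite{Cai22} also take a supremum over $p$. Bounds that hold for each $p$ carry over to that supremum.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $p_{\max}$, and may change from line to line.

Since $s$ is monotone and $s(|\cdot|)$ is integrable, $r^ds(r)$ is bounded. Hence $\Lambda$ and $\Gamma$ are finite on $[d,\infty)$. Both are non-increasing, $\Lambda(t)\ge s(t)$, and the supremum in \eqref{eq:Lambda} may be restricted to $r\le t$. We also define
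\[
\Lambda_0=\int_{|\xi|\le1/\sqrt d}s(|\xi|)\,d\xi>0.
\]
Let $\hat p(\xi)=\int e^{\ii\xi\cdot x}p(x)\,dx$. Then $|\hat p|\le 1$, and $\int|\hat p|^2\le(2\pi)^dp_{\max}$ by Plancherel's theorem. Returning $\Ihat=0$ therefore has error at most
\begin{equation}\label{eq:zero}
B\Big(\int s|\hat p|^2\Big)^{1/2}\le B\Big(\Lambda_0+(2\pi)^dp_{\max}\,s(1/\sqrt d)\Big)^{1/2}\le CB\sqrt{\Lambda_0}.
\end{equation}

\section{Lower Bounds}

\begin{thm}\label{thm:lower}
{\em (Lower Bounds for Admissible Kernels)} There are constants $c$ and $C_0\ge d$, depending only on $d$ and $p_{\max}$, such that for every admissible kernel, every $T\ge1$, and $t=C_0T^{1/d}$,
\begin{align}
\Eavg(T,\sigma)&\ge cB\sqrt{\Lambda(t)/T}+c\min\big\{B\sqrt{\Lambda_0},\ \sigma/\sqrt T\big\},\label{eq:lbavg}\\
\Edel(T,\sigma)&\ge cB\sqrt{\Lambda(t)\min\{1,L/T\}}+c\min\big\{B\sqrt{\Lambda_0},\ \sigma\sqrt{L/T}\big\},\label{eq:lbdel}\\
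\Ewst(T)&\ge cB\sqrt{\min\{\Lambda_0,\Gamma(t)\}}.\label{eq:lbwst}
\end{align}
\end{thm}

By \eqref{eq:zero}, the caps involving $\Lambda_0$ cannot be removed.

\subsection{Proof of Theorem \ref{thm:lower}}

We first construct a space of dimension $O(T)$ that contains a fooling function for every set of $T$ points. The space must be fixed before the points are chosen, because it will carry a prior.

\begin{lem}\label{lem:hard}
{\em (Hard Subspace)} Let $n\ge0$ be the least integer with $J:=(2n+1)^d\ge2(4\pi)^dp_{\max}T$, and let $t_0=2d(2n+1)$. There is a subspace $V\subset\Hk$ of dimension at most $J$ with the following property. For any $x_1,\dots,x_T\in D$, some nonzero $f\in V$ vanishes at all these points and satisfies $I(f)\ge c\sqrt{\Lambda(t_0)}\,\|f\|_k$.
\end{lem}

\begin{proof}
Choose $r\in(0,t_0]$ with $s(r)(r/t_0)^{t_0}\ge\Lambda(t_0)/2>0$, and let $b=\max\{1,\sqrt d(2n+1)/r\}$. For $z\in\RR^d$, define
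\[
\Phi(z)=\big(b\sin(z_j/b)\big)_{j=1}^d,\qquad \psi(z)=\prod_{j=1}^d\frac{\sin(z_j/b)}{z_j/b}.
\]
Let $V$ consist of the restrictions to $D$ of the functions $f=\psi\cdot(Q\circ\Phi)$, where $Q$ is a real polynomial of degree at most $2n$ in each variable. Then $\dim V\le J$.

{\bf Step 1: RKHS norm.} The spectrum of $\psi$ lies in $[-1/b,1/b]^d$, and $Q\circ\Phi$ is a trigonometric polynomial with frequencies in $[-2n/b,2n/b]^d$. So $f\in L^2(\RR^d)$ has its spectrum in the ball of radius $\sqrt d(2n+1)/b\le r$, on which $s(|\xi|)\ge s(r)$. By \eqref{eq:rkhs}, Plancherel's theorem, and $\int\psi^2=(\pi b)^d$,
\[
\|f\|_k^2\le\frac{(b/2)^d}{s(r)}\sup_{[-b,b]^d}Q^2 .
\]
In particular, $V\subset\Hk$. We claim that
\begin{equation}\label{eq:norm}
|Q|\le1\text{ on }[-1,1]^d\quad\Longrightarrow\quad\|f\|_k^2\le\frac{(t_0/r)^{t_0}}{s(r)}\le\frac{2}{\Lambda(t_0)}.
\end{equation}
This is immediate if $b=1$, so suppose that $b>1$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $2n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2b)^{2n}$ on $[-b,b]$. Applying this in each variable gives $\|f\|_k^2\le(2b)^{(4n+1)d}/s(r)$. Since $2b\le t_0/r$ and $(4n+1)d\le t_0$, the claim follows.

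{\bf Step 2: Choice of $Q$.} On the torus $(\RR/2\pi\mathbb Z)^d$, write $\cos\theta=(\cos\theta_j)_{j=1}^d$, and let
\[
Z=\big\{\theta:\ \cos\theta=\Phi(x_i)\text{ for some }i\le T\big\}.
\]
Since $\Phi(D)\subset[0,1]^d$, each $x_i$ contributes at least one and at most $2^d$ points to $Z$.

Consider the real trigonometric polynomials of degree at most $n$ in each variable, with the inner product of the uniform probability measure. This space has dimension $J$, and the squares of any orthonormal basis sum to the constant $J$. Let $u_1,\dots,u_m$ be an orthonormal basis of the subspace vanishing on $Z$, so that $m\ge J-2^dT$. Put $q=J^{-1}\sum_{j\le m}u_j^2$. Then $0\le q\le1$, $q$ vanishes on $Z$, and the mean of $1-q$ is at most $2^dT/J$.

The function $q$ does not depend on the choice of basis, and $Z$ is invariant under changing the sign of any coordinate. Hence $q$ is even in each variable, and $q(\theta)=Q(\cos\theta)$ for a polynomial $Q$ of degree at most $2n$ in each variable. We have $0\le Q\le1$ on $[-1,1]^d$, and $f=\psi\cdot(Q\circ\Phi)$ vanishes at every $x_i$.

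{\bf Step 3: The integral.} The image of the uniform measure under $\theta\mapsto\cos\theta$ has density at least $\pi^{-d}$ on $[-1,1]^d$. The map $\Phi$ is injective on $D$ with Jacobian at least $(\cos1)^d\ge2^{-d}$, so the image of $p$ under $\Phi$ has density at most $2^dp_{\max}$. Therefore
\[
\int_D(1-Q\circ\Phi)\,p\le(2\pi)^dp_{\max}\cdot\frac{2^dT}{J}\le\frac12 .
\]
As $\psi\ge(\sin1)^d$ and $Q\circ\Phi\ge0$ on $D$, we get $I(f)\ge(\sin1)^d/2$. Combining this with \eqref{eq:norm} proves the lemma.
\end{proof}

\begin{lem}\label{lem:prior}
{\em (Gaussian Prior)} Let $V\subset\Hk$ have dimension between $1$ and $J$, with orthonormal basis $(e_j)$. Let $\tau^2=B^2/(2J+3L)$, and draw $f=\tau\sum_jZ_je_j$ with independent standard normal $Z_j$. Suppose that, for every fixed choice of $T$ points, the conditional standard deviation of $I(f)$ given the observations is at least $v>0$. Then $\Edel(T,\sigma)\ge cv\sqrt L$. If $\delta=\frac14$, then also $\Eavg(T,\sigma)\ge cv$.

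The hypothesis holds with $v=\tau\gamma$ if, for any $T$ points, some nonzero $f_0\in V$ vanishes at them and has $I(f_0)\ge\gamma\|f_0\|_k>0$.
\end{lem}

\begin{proof}
Fix the internal randomness of the algorithm. Each query point is then a function of the earlier observations. Conditioning on one observation at a time shows that the posterior of $f$ is Gaussian, with the covariance it would have if the realized points had been fixed in advance.

Let $z_\delta$ be the upper $\delta$-quantile of $N(0,1)$; then $z_\delta\ge c\sqrt L$ for $\delta\le\frac14$. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Hence $|I-\Ihat|\ge z_\delta v$ with probability at least $2\delta$, and this remains true after averaging over the internal randomness.

The inequality $\PP[\chi^2_J\ge J+2\sqrt{JL}+2L]\le e^{-L}$ \cite{Lau00}, together with $2\sqrt{JL}\le J+L$, gives $\PP[\|f\|_k>B]\le\delta$. So with probability at least $\delta$, both $f\in\Hk(B)$ and $|I-\Ihat|\ge z_\delta v$. The ball has prior mass less than one, and so some fixed $f\in\Hk(B)$ has $\PP[|I-\Ihat|\ge z_\delta v]>\delta$. Both lower bounds follow.

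For the last statement, the coefficient of $f$ along $f_0/\|f_0\|_k$ is independent of the other coefficients and the observations. It contributes at least $\tau^2\gamma^2$ to the conditional variance of $I(f)$.
\end{proof}

In Lemma~\ref{lem:hard} we have $J\le CT$, and $t_0\le t$ once $C_0$ is large enough. Applying Lemma~\ref{lem:prior} to that subspace gives
\[
v\sqrt L\ge cB\sqrt{\Lambda(t)}\sqrt{\frac{L}{2J+3L}}\ge cB\sqrt{\Lambda(t)\min\{1,L/T\}}.
\]
This yields the first terms of \eqref{eq:lbavg} and \eqref{eq:lbdel}.

For the second terms, let $g(x)=\Lambda_0^{-1}\int_{|\xi|\le1/\sqrt d}s(|\xi|)e^{\ii\xi\cdot x}\,d\xi$. For $x\in D$, this is an average of values $\cos(\xi\cdot x)$ with $|\xi\cdot x|\le1$. Using \eqref{eq:rkhs} for the norm, we obtain
\begin{equation}\label{eq:g}
\tfrac12\le g\le1\ \text{ on }D,\qquad\|g\|_k^2\le1/\Lambda_0 .
\end{equation}
Assume that $\sigma>0$, and apply Lemma~\ref{lem:prior} with $V=\operatorname{span}\{g\}$ and $J=1$. Then $f=\beta g$, where $\beta$ is Gaussian with variance at least $\tau^2\Lambda_0\ge B^2\Lambda_0/(5L)$. Each query adds at most $\sigma^{-2}$ to the posterior precision of $\beta$, and $I(g)\ge\frac12$. We may therefore take
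\[
v=\frac12\Big(\frac{5L}{B^2\Lambda_0}+\frac{T}{\sigma^2}\Big)^{-1/2},
\]
which yields the second terms. The larger of two lower bounds is at least their average, so \eqref{eq:lbavg} and \eqref{eq:lbdel} hold. The worst-case bound \eqref{eq:lbwst} is proved in Appendix~\ref{app:worst}.

\section{Upper Bounds}

We keep the two-batch structure of \cite{Nov88,Cai22}. The first batch uses a randomly shifted Chebyshev grid, and the second integrates the residual by stratified sampling.

For $T\ge2\cdot8^d$, let
\[
n=\big\lfloor\tfrac18(T/2)^{1/d}\big\rfloor,\qquad N=8n,\qquad h=\frac{2\pi}N,\qquad \chi(\theta)=\Big(\frac{1-\cos\theta_m}{2}\Big)_{m=1}^d .
\]
Let $\Jc=\{0,\dots,N-1\}^d$ and $\Jc_0=\{0,\dots,N/2-1\}^d$. For $j\in\Jc$, define
\[
D_j=\chi\big(h(j+[0,1]^d)\big),\qquad a_j=\vol(D_j),\qquad p_j=\int_{D_j}p .
\]
The boxes $D_j$ with $j\in\Jc_0$ partition $D$ up to their boundaries, and each of them occurs $2^d$ times as $j$ ranges over $\Jc$. Their sides have length at most $\pi/N$, so $a_j\le C/T$ and $p_j\le p_{\max}a_j\le C/T$. Using the Dirichlet kernel $\mathcal D_r(u)=\sum_{|v|\le r}e^{\ii vu}$, set
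\[
K(\theta)=\prod_{m=1}^d\kappa(\theta_m),\qquad\kappa(u)=\frac{\mathcal D_{3n}(u)}{N}\Big(\frac{\mathcal D_n(u)}{2n+1}\Big)^2 .
\]

\begin{algorithm}[t]
\caption{Kernel-free two-batch quadrature}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Query access to $f$, weight function $p$, budget $T$
\STATE Draw $U$ uniformly from $[\frac14,\frac34]^d$
\STATE For each $j\in\Jc$, let $\theta^j=h(j+U)$ and observe $y_j$ at $x_j=\chi(\theta^j)$
\STATE Define $\fhat$ on $D$ by $\fhat(\chi(\theta))=\sum_{j\in\Jc}y_jK(\theta-\theta^j)$ for $\theta\in[0,\pi]^d$
\STATE For each $i\in\Jc_0$ with $p_i>0$, independently draw $z_i$ from the density $p/p_i$ on $D_i$, and observe $y_i'$ at $z_i$
\STATE Output $\Ihat=I(\fhat)+\sum_ip_i\big(y_i'-\fhat(z_i)\big)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is linear and non-adaptive. It makes at most $2N^d\le T$ queries and almost surely never repeats a point. Its guarantees involve the $L^2$ norm and the larger norm
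\[
\|g\|_*=\Big(\sum_{i\in\Jc_0}a_i\sup_{D_i}g^2\Big)^{1/2}.
\]
The next theorem replaces the estimation error in \eqref{eq:cls} by the error of any polynomial approximant, and adds sure and high-probability bounds. Theorems~\ref{thm:oracle} and~\ref{thm:upper} and their corollaries are proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:oracle}
{\em (Quadrature and Best Approximation)} Let $f$ be continuous on $D$, and let $q$ be any polynomial of degree at most $n$ in each variable. Algorithm~\ref{alg:main} is unbiased and satisfies
\begin{equation}\label{eq:mse}
\EE\|f-\fhat\|_{L^2}^2\le C\big(\|f-q\|_{L^2}^2+\sigma^2\big),\qquad
\EE(I-\Ihat)^2\le\frac CT\big(\|f-q\|_{L^2}^2+\sigma^2\big).
\end{equation}
With probability at least $1-\delta$,
\[
|I-\Ihat|\le C\|f-q\|_*\sqrt{\min\{1,L/T\}}+C\sigma\sqrt{L/T}.
\]
If $\sigma=0$, then $|I-\Ihat|\le C\|f-q\|_*$ for every realization of the points.
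\end{thm}

\begin{thm}\label{thm:upper}
{\em (Upper Bounds for Admissible Kernels)} There are constants $c_0$ and $C$, depending only on $d$ and $p_{\max}$, such that the following holds for $T\ge C$ and $t=c_0T^{1/d}$. For every admissible kernel and every $f\in\Hk(B)$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:ubavg}
\EE\|f-\fhat\|_{L^2}^2\le C\big(B^2\Lambda(t)+\sigma^2\big),\qquad
\EE(I-\Ihat)^2\le C\,\frac{B^2\Lambda(t)+\sigma^2}{T}.
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:ubdel}
|I-\Ihat|\le CB\sqrt{\Gamma(t)\min\{1,L/T\}}+C\sigma\sqrt{L/T}.
\end{equation}
If $\sigma=0$, then $|I-\Ihat|\le CB\sqrt{\Gamma(t)}$ for every realization of the points.
\end{thm}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, with \eqref{eq:zero}, determine $\Eavg$ and $\Ewst$ up to constant factors in the error and the budget. They determine $\Edel$ in the same sense whenever $\Gamma=O(\Lambda)$. They also give a converse to \eqref{eq:cls}. To state it, let $\mathcal A(T,\sigma)=\inf\sup_{f\in\Hk(B)}\EE\|f-\fhat\|_{L^2}$, where the infimum is over all algorithms that estimate $f$ from $T$ queries.

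\begin{cor}\label{cor:equiv}
{\em (Quadrature-$L^2$ Equivalence and Universal Optimality)} There is an integer $C_1$, depending only on $d$ and $p_{\max}$, such that for every admissible kernel, every even $T$, and every $\sigma\le B\sqrt{\Lambda_0T}$,
\begin{equation}\label{eq:equiv}
c\,\frac{\mathcal A(C_1T,\sigma)+\sigma}{\sqrt T}\le\Eavg(T,\sigma)\le C\,\frac{\mathcal A(T/2,\sigma)+\sigma}{\sqrt T}.
\end{equation}
Moreover, Algorithm~\ref{alg:main} with budget $C_1T$ has average-case error at most $C\,\Eavg(T,\sigma)$.
\end{cor}

The left inequality needs some assumption on the kernel. For example, take $d=1$, $p=1$, and $k(x,x')=1+\sum_{j\ge1,\ j\text{ odd}}j^{-2}\cos(2\pi j(x-x'))$. The RKHS is infinite-dimensional, yet $I(f)=\frac12(f(0)+f(\frac12))$ for all of its elements.

We now specialize to particular kernels. In the remaining statements, $T\to\infty$ and the implied constants may also depend on $B$ and the kernel parameters.

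\begin{cor}\label{cor:rates}
{\em (Mat\'ern, RQ, and SE Rates)} For every bounded density $p$ and every $\sigma=O(\sqrt T)$,
\[
\Eavg(T,\sigma)=\Theta(\sigma T^{-1/2})+
\begin{cases}
\Theta(T^{-\nu/d-1})&\text{Mat\'ern, any }\nu>0,\\
e^{-\Theta(T^{1/d})}&\text{RQ},\\
e^{-\Theta(T^{1/d}\log T)}&\text{SE},
\end{cases}
\]
and $\Ewst(T)$ is as in Table~\ref{tab:compare}. Algorithm~\ref{alg:main} attains all of these rates, and $\Gamma=O(\Lambda)$ in all three cases.
\end{cor}

For the Mat\'ern kernel, this removes the loss from underestimated or varying smoothness in \cite[Cor.~2]{Cai22}. For the SE kernel, it improves \cite[Cors.~3 and~4]{Cai22} and supplies the missing lower bound.

A constant factor in the budget changes the constant in the SE exponent, so we treat that constant separately. The proof is in Appendix~\ref{app:se}.

\begin{thm}\label{thm:se}
{\em (Leading Constant for the SE Kernel)} Let $k=k_{\rm SE}$, $p_{\max}>1$, $\eta\in(0,1)$, and $\varkappa_d=(d!)^{1/d}/(2d)$. For all sufficiently large $T$ and all $\sigma\ge0$,
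\[
e^{-(1+\eta)(d+1)^{1/d}\varkappa_dT^{1/d}\log T}\le\sup_{p\le p_{\max}}\Eavg(T,\sigma)\le e^{-(1-\eta)\varkappa_dT^{1/d}\log T}+\sigma\sqrt{\frac{2}{\eta T}} .
\]
\end{thm}

\section{Conclusion}

For admissible kernels, the reduction from quadrature to $L^2$ estimation loses only constant factors in the error and the budget, and the optimal rate can be attained without knowing the kernel. Three questions are not settled here: the exact constant in the SE exponent for general $d$, the optimal dependence on $\delta$ when $\Gamma$ is much larger than $\Lambda$, and the corresponding theory for product kernels.

\begin{thebibliography}{99}
\small
\bibitem{Bak59} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{Vestnik MGU}, vol.~4, 1959.
\bibitem{Ban26} E.~Bandoni, C.~P. Robert, and J.~Stoehr, ``Rate-optimal randomised kernel quadrature,'' arXiv:2605.18134.
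\bibitem{Bay06} C.~Bayer and J.~Teichmann, ``The proof of Tchakaloff's theorem,'' \emph{Proc. Amer. Math. Soc.}, vol.~134, 2006.
\bibitem{Bla23} J.~Blanchet, H.~Chen, Y.~Lu, and L.~Ying, ``When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality,'' arXiv:2305.16527.
\bibitem{Cai22} X.~Cai, C.~T. Lam, and J.~Scarlett, ``On average-case error bounds for kernel-based Bayesian quadrature,'' arXiv:2202.10615.
\bibitem{Chk23} M.~Dolbeault and M.~A. Chkifa, ``Randomized least-squares with minimal oversampling and interpolation in general spaces,'' arXiv:2306.07435.
\bibitem{Dol23} M.~Dolbeault, D.~Krieg, and M.~Ullrich, ``A sharp upper bound for sampling numbers in $L_2$,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~63, 2023.
\bibitem{Gne24} M.~Gnewuch, K.~Ritter, and R.~R\"u{\ss}mann, ``Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels,'' arXiv:2412.05368.
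\bibitem{Hei92} S.~Heinrich, ``Lower bounds for the complexity of Monte Carlo function approximation,'' \emph{J. Complexity}, vol.~8, 1992.
\bibitem{Kar21} T.~Karvonen, C.~J. Oates, and M.~Girolami, ``Integration in reproducing kernel Hilbert spaces of Gaussian kernels,'' \emph{Math. Comp.}, vol.~90, 2021.
\bibitem{Kar22} T.~Karvonen and Y.~Suzuki, ``Approximation in Hilbert spaces of the Gaussian and related analytic kernels,'' arXiv:2209.12473.
\bibitem{Kri17} D.~Krieg and E.~Novak, ``A universal algorithm for multivariate integration,'' \emph{Found. Comput. Math.}, vol.~17, 2017.
\bibitem{Kri23} D.~Krieg and J.~Vyb\'iral, ``New lower bounds for the integration of periodic functions,'' arXiv:2302.02639.
\bibitem{Kun23} R.~J. Kunsch, ``Linear Monte Carlo quadrature with optimal confidence intervals,'' arXiv:2309.09059.
\bibitem{Kun19} R.~J. Kunsch and D.~Rudolf, ``Optimal confidence for Monte Carlo integration of smooth functions,'' \emph{Adv. Comput. Math.}, vol.~45, 2019.
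\bibitem{Kuo17} F.~Kuo, I.~Sloan, and H.~Wo\'zniakowski, ``Multivariate integration for analytic functions with Gaussian kernels,'' \emph{Math. Comp.}, vol.~86, 2017.
\bibitem{Lau00} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{Mah26} M.~Mahsereci and T.~Karvonen, ``Bayesian quadrature,'' arXiv:2602.16218.
\bibitem{Mig18} G.~Migliorati and F.~Nobile, ``Stable high-order randomized cubature formulae in arbitrary dimension,'' arXiv:1812.07761.
\bibitem{Neu26} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich, ``Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature,'' arXiv:2610.32699.
\bibitem{Nov88} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{Oha91} A.~O'Hagan, ``Bayes--Hermite quadrature,'' \emph{J. Statist. Plann. Inference}, vol.~29, 1991.
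\bibitem{Pla96} L.~Plaskota, ``Worst case complexity of problems with random information noise,'' \emph{J. Complexity}, vol.~12, 1996.
\bibitem{Sch38} I.~J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol.~39, 1938.
\bibitem{Slo12} I.~H. Sloan and R.~S. Womersley, ``Filtered hyperinterpolation: A constructive polynomial approximation on the sphere,'' \emph{Int. J. Geomath.}, vol.~3, 2012.
\bibitem{Tem18} V.~Temlyakov, \emph{Multivariate Approximation}. Cambridge University Press, 2018.
\bibitem{Vyb20} J.~Vyb\'iral, ``A variant of Schur's product theorem and its applications,'' \emph{Adv. Math.}, vol.~368, 2020.
\bibitem{War68} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{Wen04} H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\end{thebibliography}

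\appendix

\section{Proof of the Worst-Case Bound in Theorem \ref{thm:lower}}\label{app:worst}

Let $x_1,\dots,x_T$ be the points that a deterministic algorithm queries when $f=0$. It cannot distinguish $f$ from $-f$ if $f$ vanishes at these points, so its error is at least $B\rho$, where
\[
\rho=\sup\{I(f):\|f\|_k\le1,\ f(x_1)=\dots=f(x_T)=0\}.
\]
Lemma~\ref{lem:hard} gives $\rho^2\ge c\Lambda(t)$. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\rho\le\tfrac14\sqrt{\Lambda_0}\quad\Longrightarrow\quad\rho^2\ge\frac cT\int_{|\xi|>t}s(|\xi|)\,d\xi,
\end{equation}
since $T^{-1}\ge t^{-d}$.

By orthogonal projection, $\rho$ is the distance from $I$ to the span of the evaluation functionals in the dual of $\Hk$. Thus there is a signed measure $\mu=\sum_iw_i\delta_{x_i}$ with
\[
\rho^2=\|I-\mu\|^2_{\Hk^*}=\int s(|\xi|)\,|\hat p(\xi)-\hat\mu(\xi)|^2\,d\xi,\qquad\hat\mu(\xi)=\sum_iw_ie^{\ii\xi\cdot x_i}.
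\]
Assume that $\rho\le\frac14\sqrt{\Lambda_0}$. Take $g$ from \eqref{eq:g}, and put $v_i=w_ig(x_i)$ and $\mu'=\sum_iv_i\delta_{x_i}$. Then
\[
\sum_iv_i\ge I(g)-\rho\|g\|_k\ge\tfrac14 .
\]
By the definition of $g$, the function $\hat\mu'$ is an average of translates of $\hat\mu$ by vectors of length at most $1$. For $R\ge2$, Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\int_{|\xi|\le R}|\hat\mu|^2\ge\int_{|\xi|\le R/2}|\hat\mu'|^2 .
\end{equation}

Let $a=R/(4\sqrt d)$, and let $\phi$ be the characteristic function of the uniform distribution on $[-a,a]^d$. The density $\Delta$ of a sum of two independent such vectors is at most $(2a)^{-d}$ and is supported in $\{|\xi|\le R/2\}$. Since $\phi$ is real and positive definite with $\phi(0)=1$, we can write $\phi(x_i-x_j)=u_i\cdot u_j$ for unit vectors $u_i\in\RR^T$. As in \cite{Vyb20}, the matrix $A=\sum_iv_iu_iu_i^{\top}$ satisfies
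\[
\int\Delta\,|\hat\mu'|^2=\sum_{i,j}v_iv_j\phi(x_i-x_j)^2=\|A\|_F^2\ge\frac{(\operatorname{tr}A)^2}{T}\ge\frac1{16T}.
\]
Hence the left-hand side of \eqref{eq:jensen} is at least $(2a)^d/(16T)$.

Now use $|\hat p-\hat\mu|^2\ge\frac12|\hat\mu|^2-|\hat p|^2$ and $\int|\hat p|^2\le(2\pi)^dp_{\max}$. If $C_0$ is large enough, then
\[
\int_{|\xi|\le R}|\hat p-\hat\mu|^2\ge\frac cT\vol\{|\xi|\le R\}\qquad\text{for all }R\ge t=C_0T^{1/d}.
\]
For $u>0$, the set $\{\xi:s(|\xi|)>u\}$ is, up to a null set, a centered ball of some radius $R(u)$. Integrating over the levels $u$,
\[
\rho^2=\int_0^\infty\!\!\int_{|\xi|\le R(u)}|\hat p-\hat\mu|^2\,d\xi\,du
\ge\frac cT\int_{\{u:R(u)\ge t\}}\vol\{|\xi|\le R(u)\}\,du
\ge\frac cT\int_{|\xi|>t}s(|\xi|)\,d\xi .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:lbwst}. \qed

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:oracle} (General Guarantee for Algorithm \ref{alg:main})}

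For $y\in\RR^{\Jc}$, let $Sy$ be the function constructed in Line 4. For a function $g$, let $Sg$ denote $S$ applied to the vector $(g(x_j))_{j\in\Jc}$.

\begin{lem}\label{lem:S}
{\em (Reproduction and Stability)} For every value of $U$:
\begin{enumerate}
\item $Sq=q$ for every polynomial $q$ of degree at most $n$ in each variable.
\item $\|Sy\|_*^2\le C\sum_{j\in\Jc}a_jy_j^2$ for every $y$. In particular, $\|Sg\|_*\le C\|g\|_*$.
\end{enumerate}
Moreover, $\EE\|Sg\|_*^2\le C\|g\|_{L^2}^2$ for every continuous $g$.
\end{lem}

\begin{proof}
The Fourier coefficients of $(\mathcal D_n/(2n+1))^2$ are supported on $[-2n,2n]$ and sum to $1$. Hence $N\kappa$ has degree $5n$, and its coefficients on $[-n,n]$ equal $1$. Let $\varphi$ be a univariate trigonometric polynomial of degree at most $n$. The function $v\mapsto\varphi(v)N\kappa(u-v)$ has degree at most $6n<N$, so its mean over any $N$ equally spaced points equals its mean over the circle, which is $\varphi(u)$. Applying this in each variable to $q\circ\chi$ proves the first claim.

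For the second claim, $|\mathcal D_r(u)|\le\min\{2r+1,\pi/|u|\}$ on $[-\pi,\pi]$ gives $|\kappa(u)|\le C(1+N|u|)^{-3}$ there. Let $\omega_{ij}=\prod_{m=1}^d(1+|i_m-j_m|_N)$, where $|\cdot|_N$ is the cyclic distance modulo $N$. Then
\[
|K(\theta-\theta^j)|\le C\omega_{ij}^{-3}\qquad\text{for }\theta\in h(i+[0,1]^d).
\]
Since $\sum_j\omega_{ij}^{-3}\le C$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:local}
\sup_{D_i}(Sy)^2\le C\sum_{j\in\Jc}\omega_{ij}^{-3}y_j^2\qquad(i\in\Jc_0).
\end{equation}
The $m$-th side of $D_j$ has length $\sin(\frac h2)\,|\sin(h(j_m+\frac12))|$. The second factor is at least $\sin(h/2)\ge h/\pi$, and $|\sin|$ is $1$-Lipschitz on the circle. Hence $a_i\le\pi^d\omega_{ij}a_j$. Multiplying \eqref{eq:local} by $a_i$, summing over $i$, and using $\sum_i\omega_{ij}^{-2}\le C$ bounds $\|Sy\|_*$ as claimed. The bound on $\|Sg\|_*$ follows from $\sum_{j\in\Jc}a_jg(x_j)^2\le2^d\|g\|_*^2$.

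For the last claim, consider one coordinate. The angle $\theta^j_m$ has density $2/h$ on the middle half of an interval on which $|\sin|$ is concave. On this middle half, $|\sin|$ is at least half of its value at the midpoint. The corresponding coordinate of $x_j$ thus has density at most $8/(h|\sin(h(j_m+\frac12))|)$, which is at most $4$ divided by the side length of $D_j$. So $x_j$ has density at most $4^d/a_j$ on $D_j$, and
\[
\EE\sum_{j\in\Jc}a_jg(x_j)^2\le8^d\|g\|_{L^2}^2 .
\]
The second claim now gives the result.
\end{proof}

Let $g=f-q$ and $r=f-Sf$. Lemma~\ref{lem:S} shows that $r=g-Sg$. Since $\|\cdot\|_{L^2}\le\|\cdot\|_*$, it also gives
\begin{equation}\label{eq:res}
\EE\|r\|_{L^2}^2\le C\|g\|_{L^2}^2,\qquad\|r\|_*\le C\|g\|_*\quad\text{for every }U.
\end{equation}
Let $\epsilon$ and $\epsilon'$ be the noise vectors of the two batches. We have $f-\fhat=r-S\epsilon$ and $\EE\|S\epsilon\|_*^2\le C\sigma^2$, which proves the first bound in \eqref{eq:mse}.

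The quadrature error decomposes as $\Ihat-I=X+Y$, where
\[
X=\sum_ip_ir(z_i)-I(r),\qquad Y=\sum_ip_i\epsilon_i'+\Big(I(S\epsilon)-\sum_ip_i(S\epsilon)(z_i)\Big).
\]
For any continuous $u$ and any points $z_i\in D_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sure}
\Big|I(u)-\sum_ip_iu(z_i)\Big|\le2\sum_ip_i\sup_{D_i}|u|\le2\sqrt{p_{\max}}\,\|u\|_* .
\end{equation}

{\bf The noise term.} Fix the points. By \eqref{eq:sure}, Lemma~\ref{lem:S}, and $a_j\le C/T$, the bracket in $Y$ is a linear form in $\epsilon$ of Euclidean norm at most $C/\sqrt T$. Also, $\sum_ip_i^2\le\max_ip_i\le C/T$. So, given the points, $Y$ is a centered Gaussian with variance at most $C\sigma^2/T$.

{\bf The residual term.} Given $U$, the variable $X$ is the sum of the independent centered terms $p_ir(z_i)-\int_{D_i}rp$. Hence $\Ihat$ is unbiased, and
\[
\EE[X^2\mid U]\le\sum_ip_i\int_{D_i}r^2p\le\frac CT\|r\|_{L^2}^2 .
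\]
With \eqref{eq:res} and the bound on $Y$, this proves the second bound in \eqref{eq:mse}.

The $i$-th term of $X$ lies in an interval of length $2p_i\sup_{D_i}|r|$. By \eqref{eq:res}, the squares of these lengths sum to at most $C\|g\|_*^2/T$. Hoeffding's inequality gives $|X|\le C\|g\|_*\sqrt{L/T}$ with probability at least $1-\delta/2$. In addition, $|X|\le C\|g\|_*$ always holds, by \eqref{eq:res} and \eqref{eq:sure}. Finally, $|Y|\le C\sigma\sqrt{L/T}$ with probability at least $1-\delta/2$. The remaining statements follow. \qed

\subsection{Proof of Theorem \ref{thm:upper} (Admissible Kernels)}

Let $t_n=n/(e\sqrt d)$. For suitable $c_0$ and all $T\ge C$, we have $t_n\ge c_0T^{1/d}\ge d$. Since $\Lambda$ and $\Gamma$ are non-increasing, the theorem follows from Theorem~\ref{thm:oracle} and the next lemma.

\begin{lem}
{\em (Polynomial Approximation)} Let $t=t_n\ge d$. For every $f\in\Hk(B)$, there is a polynomial $q$ of total degree less than $n$ such that
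\[
\|f-q\|_{L^2}^2\le CB^2\Lambda(t),\qquad\|f-q\|_*^2\le CB^2\Gamma(t).
\]
\end{lem}

\begin{proof}
Represent $f$ as in \eqref{eq:rkhs} with $\int|F|^2/s\le B^2$. Split the integral at $|\xi|=t$ to write $f=f_{\rm lo}+f_{\rm hi}$.

{\bf Low frequencies.} Let $q$ be the Taylor polynomial of $f_{\rm lo}$ of degree $n-1$ at the center of $D$. The corresponding remainder of $e^{\ii\xi\cdot x}$ on $D$ is at most $(\sqrt d|\xi|/2)^n/n!\le(|\xi|/(2t))^n$, by $n!\ge(n/e)^n$. The Cauchy--Schwarz inequality and $2n\ge t$ give
\[
\sup_D(f_{\rm lo}-q)^2\le B^2\,4^{-n}\int_{|\xi|\le t}s(|\xi|)\Big(\frac{|\xi|}{t}\Big)^{2n}d\xi\le B^2\,4^{-n}(2t)^d\Lambda(t)\le CB^2\Lambda(t).
\]
This bounds both norms of $f_{\rm lo}-q$.

{\bf High frequencies.} Plancherel's theorem gives $\|f_{\rm hi}\|_{L^2}^2\le(2\pi)^dB^2s(t)\le CB^2\Lambda(t)$, which completes the first bound.

For the second, let $\zeta_i$ maximize $|f_{\rm hi}|$ on $D_i$, for $i\in\Jc_0$. There are real $b_i$ with $\sum_ia_ib_i^2=1$ and $\|f_{\rm hi}\|_*=\sum_ia_ib_if_{\rm hi}(\zeta_i)$. With $P(\xi)=\sum_ia_ib_ie^{\ii\xi\cdot\zeta_i}$, and $R(u)$ as in Appendix~\ref{app:worst},
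\begin{equation}\label{eq:layer}
\|f_{\rm hi}\|_*^2\le B^2\int_{|\xi|>t}s(|\xi|)|P(\xi)|^2\,d\xi\le B^2\int_0^{s(t)}\!\!\int_{|\xi|\le R(u)}|P(\xi)|^2\,d\xi\,du .
\end{equation}
For $u<s(t)$ we have $R(u)\ge t$. For any $R\ge t$,
\begin{align*}
\int_{|\xi|\le R}|P|^2&\le\sqrt e\int e^{-|\xi|^2/(2R^2)}|P|^2
=CR^d\sum_{i,j}a_ia_jb_ib_j\,e^{-R^2|\zeta_i-\zeta_j|^2/2}\\
&\le CR^d\max_i\sum_ja_je^{-t^2|\zeta_i-\zeta_j|^2/2},
\end{align*}
where the last step uses $|b_ib_j|\le(b_i^2+b_j^2)/2$.

Each $D_j$ has diameter at most $\sqrt d\pi/N\le1/t$. Thus $|\zeta_i-\zeta_j|^2\ge\frac12|\zeta_i-x|^2-t^{-2}$ for $x\in D_j$, and the last sum is at most $\sqrt e\int e^{-t^2|\zeta_i-x|^2/4}\,dx\le Ct^{-d}$. Substituting into \eqref{eq:layer},
\[
\|f_{\rm hi}\|_*^2\le CB^2t^{-d}\int_0^{s(t)}R(u)^d\,du\le CB^2t^{-d}\int\min\{s(|\xi|),s(t)\}\,d\xi\le CB^2\Gamma(t).\qedhere
\]
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:equiv} and \ref{cor:rates}}

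For Corollary~\ref{cor:equiv}, the right inequality in \eqref{eq:equiv} is \eqref{eq:cls}. Choose $C_1$ so that Theorem~\ref{thm:upper} applies at budget $C_1T$ and $c_0C_1^{1/d}\ge C_0$, and let $t=C_0T^{1/d}$. By \eqref{eq:ubavg} and the monotonicity of $\Lambda$, both $T^{-1/2}(\mathcal A(C_1T,\sigma)+\sigma)$ and the average-case error of Algorithm~\ref{alg:main} are at most $CT^{-1/2}(B\sqrt{\Lambda(t)}+\sigma)$. When $\sigma\le B\sqrt{\Lambda_0T}$, this is at most $C\Eavg(T,\sigma)$ by \eqref{eq:lbavg}.

For Corollary~\ref{cor:rates}, we evaluate $\Lambda$ from the standard spectral densities.
\begin{itemize}
\item {\bf Mat\'ern.} Here $s(r)\propto(2\nu/l^2+r^2)^{-\nu-d/2}$. For $t\ge2\nu+d$, the function $r^ts(r)$ is increasing, so $\Lambda(t)=s(t)=\Theta(t^{-2\nu-d})$.
\item {\bf RQ.} Here $s(r)\propto r^{\alpha-d/2}\mathcal K_{\alpha-d/2}(\sqrt{2\alpha}\,lr)$, where $\mathcal K$ is the modified Bessel function of the second kind. Thus $s(r)=\Theta(r^{\alpha-(d+1)/2}e^{-\sqrt{2\alpha}\,lr})$ as $r\to\infty$. Splitting the supremum at $r=t/2$ and using the boundedness of $r^ds(r)$ gives $s(t)\le\Lambda(t)\le s(t/2)+O(2^{-t})$. Hence $\Lambda(t)=e^{-\Theta(t)}$.
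\item {\bf SE.} Here $s(r)=s_0e^{-l^2r^2/2}$ with $s_0=(l^2/2\pi)^{d/2}$. The supremum is attained at $r=\min\{t,\sqrt t/l\}$, so
\[
\Lambda(t)=\begin{cases}s_0\,e^{-l^2t^2/2}&\text{if }l^2t\le1,\\ s_0\,(el^2t)^{-t/2}&\text{if }l^2t\ge1.\end{cases}
\]
\end{itemize}
In each case, $\int_{|\xi|>t}s=O(t^ds(t))$, and so $\Gamma=O(\Lambda)$. Substituting into Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the stated rates. \qed

\section{Proof of Theorem \ref{thm:se} (Leading Constant for the SE Kernel)}\label{app:se}

In this appendix, implied constants may depend on $(d,l,B,p_{\max},\eta)$, and $\eta'=\eta/2$. We use the following consequence of Stirling's formula: for fixed $a>0$,
\begin{equation}\label{eq:stirling}
n\sim(a\,d!\,T)^{1/d}\quad\Longrightarrow\quad\log\sqrt{n!}+O(n)\sim a^{1/d}\varkappa_dT^{1/d}\log T .
\end{equation}

\subsection{Upper Bound}

Let $n$ be the largest integer with $m:=\binom{n-1+d}{d}\le(1-\eta')T$. By Tchakaloff's theorem \cite{Bay06}, there are at most $m$ points in $D$ and positive weights $w_i$ that integrate all polynomials of total degree less than $n$ exactly against $p$. In particular, $\sum_iw_i=1$.

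Query the $i$-th point $\lceil\eta'Tw_i\rceil$ times, and apply the rule to the averages. This uses at most $\eta'T+m\le T$ queries. The noise in the output has variance at most $\sigma^2\sum_iw_i^2/(\eta'Tw_i)=\sigma^2/(\eta'T)$.

The spectral density is that of $N(0,l^{-2}\mathrm{Id})$. Hence, for $|u|\le\sqrt d/2$,
\[
\int(\xi\cdot u)^{2n}s(|\xi|)\,d\xi=(2n-1)!!\,(|u|/l)^{2n}\le n!\,\big(d/(2l^2)\big)^n .
\]
By \eqref{eq:rkhs} and the Cauchy--Schwarz inequality, each $f\in\Hk(B)$ is uniformly within $B(d/(2l^2))^{n/2}/\sqrt{n!}$ of its Taylor polynomial of degree $n-1$ at the center of $D$. The bias of the rule is at most twice this quantity. The upper bound now follows from \eqref{eq:stirling} with $a=1-\eta'$, since $(1-\eta')^{1/d}>1-\eta$.

\subsection{Lower Bound}

A rule with $T$ points has $M=(d+1)T$ real parameters. We construct a density whose first $(1+\eta')M$ or so moments are far from those of every such rule. Let $n$ be the least integer with $J:=\binom{n+d}{d}\ge(1+\eta')M$. Then $J=O(T)$ and $n\sim((1+\eta')(d+1)\,d!\,T)^{1/d}$.

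{\bf Step 1: The subspace.} Let $G(x)=e^{-|x|^2/(2l^2)}$. The expansion
\[
k_{\rm SE}(x,x')=\sum_{\alpha\in\mathbb N_0^d}\frac{G(x)x^\alpha\,G(x')x'^{\alpha}}{l^{2|\alpha|}\alpha!}
\]
shows that $\|Gx^\alpha\|_k\le l^{|\alpha|}\sqrt{\alpha!}$. Let $P_\alpha$, for $|\alpha|\le n$, be the tensor-product Legendre polynomials that are orthonormal in $L^2(D)$. In one variable, these are $\sqrt{2j+1}\sum_i(-1)^{i+j}\binom ji\binom{j+i}ix^i$. We have $|P_\alpha|\le(2n+1)^{d/2}$ on $D$, and the absolute values of the coefficients of $P_\alpha$ sum to at most $(2n+1)^{d/2}8^n$. Therefore
\begin{equation}\label{eq:legendre}
\|GP_\alpha\|_k\le e^{O(n)}\sqrt{n!}\qquad(|\alpha|\le n).
\end{equation}
Let $V$ be the span of these $J$ functions $GP_\alpha$.

{\bf Step 2: Moments that no rule approaches.} Define $\Psi:\RR^M\to\RR^J$ by
\[
\Psi_\alpha(w,x_1,\dots,x_T)=\sum_{i=1}^Tw_iP_\alpha(x_i).
\]
Each component is a polynomial of degree at most $n+1$. Let
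\[
b_\alpha=\int_DGP_\alpha\,dx,\qquad\varepsilon_0=\frac{p_{\max}-1}{p_{\max}+1},\qquad\varrho=\frac{\varepsilon_0\,e^{-d/(2l^2)}}{J(2n+1)^{d/2}} .
\]
For a positive integer $H$, divide the cube $b+[-\varrho,\varrho]^J$ into $H^J$ equal subcubes, using $H+1$ thresholds in each coordinate.

Warren's theorem \cite[Thm.~3]{War68} states that $m\ge M$ real polynomials of degree at most $\Delta$ in $M$ variables attain at most $(4e\Delta m/M)^M$ sign vectors in $\{-1,1\}^m$. Apply it to the $J(H+1)$ polynomials obtained by subtracting each threshold from the corresponding $\Psi_\alpha$. Distinct open subcubes give distinct sign vectors, so the range of $\Psi$ meets at most $(C'nH)^M$ of them, where $C'=O(1)$.

Let $H$ be the least integer with $H^{\eta'}>C'n$. Then $H=n^{O(1)}$ and $H^J\ge H^{(1+\eta')M}>(C'nH)^M$, so some open subcube is missed. Its center $b+\beta$ has $\|\beta\|_\infty\le\varrho$ and lies at $\ell^\infty$-distance at least $\varrho/H$ from the range of $\Psi$.

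{\bf Step 3: The density.} Let $\tilde p=1+G^{-1}\sum_\alpha\beta_\alpha P_\alpha$. By the choice of $\varrho$, we have $|\tilde p-1|\le\varepsilon_0$ on $D$. Thus $\int_D\tilde p\le2$, and $p=\tilde p/\int_D\tilde p$ is a density bounded by $(1+\varepsilon_0)/(1-\varepsilon_0)=p_{\max}$. Orthonormality gives $\int_DGP_\alpha\tilde p=b_\alpha+\beta_\alpha$.

{\bf Step 4: Fooling functions.} Fix any $x_1,\dots,x_T\in D$. As $w$ varies, $\Psi(w,x_1,\dots,x_T)$ ranges over a linear subspace whose $\ell^\infty$-distance from $b+\beta$ is at least $\varrho/H$. By duality, there is $\lambda\in\RR^J$ with
\[
\|\lambda\|_1=1,\qquad\sum_\alpha\lambda_\alpha P_\alpha(x_i)=0\quad(i\le T),\qquad\lambda\cdot(b+\beta)\ge\varrho/H .
\]
The function $f_0=G\sum_\alpha\lambda_\alpha P_\alpha\in V$ vanishes at every $x_i$. It satisfies $I(f_0)\ge\varrho/(2H)=n^{-O(1)}$, and $\|f_0\|_k\le e^{O(n)}\sqrt{n!}$ by \eqref{eq:legendre}.

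Neither $V$ nor $p$ depends on the points. Lemma~\ref{lem:prior} with $\delta=\frac14$ therefore gives $\Eavg(T,\sigma)\ge e^{-O(n)}/\sqrt{n!}$ for this $p$ and every $\sigma\ge0$. The lower bound follows from \eqref{eq:stirling} with $a=(1+\eta')(d+1)$, since $(1+\eta')^{1/d}<1+\eta$. \qed

\end{document}
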